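\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Deterministic Optimal Mechanisms for Any Number of Items\\ with High Minimum Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $n\geq2$ items to one additive buyer whose valuation is $c+Y$. Here $c$ is the vector of minimum valuations and $Y$ has a fixed density on a box. The items may be correlated. We assume that the density is a Lipschitz function, positive at the lowest corner, possibly multiplied by nonnegative powers of the coordinates.

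We prove that once every $c_i$ exceeds a constant depending on the density, only two kinds of deterministic mechanism can be revenue-optimal. One sells the grand bundle. The other sells the item with the highest minimum valuation at that minimum and bundles the rest. We determine, up to constant factors, the region of $c$ in which each is optimal among all mechanisms. For a density positive at the corner and $c_1\leq\dots\leq c_n$, the condition for the grand bundle is that $c_k$ be at least of order $c_n^{(k-1)/(n-1)}$ for every $k<n$. Outside the two regions every optimal mechanism uses lotteries. This happens already for three independent uniform items with arbitrarily high minimum valuations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monopolist with several items can post a price for each set of items, or she can also offer lotteries. With one item a posted price is optimal \citep{Mye}. With more items lotteries may earn more, and exact solutions for three or more items are known only in special cases.

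High minimum valuations are one setting in which prices have been expected to suffice. \citet{DDT} proved that the grand bundle is optimal for $n$ independent items, each uniform on $[c,c+1]$, when $c$ is large. \citet{Thi} fixed the shapes of two independent, positive, nondecreasing and smooth densities and moved their supports separately. He proved that the optimal mechanism becomes deterministic when either support moves far enough, and asked what happens for more general distributions and more items.

We answer this question, for every number of items, in the regime where all the minimum valuations $c_1\leq\dots\leq c_n$ are high. Their ratios are unrestricted. We need no independence, monotonicity or hazard rate condition, only the smoothness in Assumption~\ref{ass:main}. Our main result, Theorem~\ref{thm:main}, has two parts.
\begin{itemize}
\item A deterministic menu has $2^n-1$ prices, but only two kinds of menu can be optimal. The \emph{bundle sale} offers all the items at one price. The \emph{split sale} sells item $n$ at the price $c_n$ and offers the other items as one bundle.
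\item Each of the two is optimal if an explicit index of $c$ exceeds a constant $K$, and is not optimal if that index is below $1/K$. When both indices are small, lotteries are necessary.
\end{itemize}

For a density that is positive at the lowest corner, the condition for the bundle sale is, up to constant factors,
\begin{equation}\label{eq:geometric}
c_k\ \geq\ c_n^{(k-1)/(n-1)}\qquad\text{for }k=1,\dots,n-1.
\end{equation}
In words, the sorted minimum valuations must lie above the geometric progression from $1$ to $c_n$. With two items this only asks that $c_1$ be high. With three items it is a real restriction, and there are three regimes. The bundle sale is optimal for $c_3\ll c_2^2$, lotteries are necessary for $c_2^2\ll c_3\ll c_2^3/c_1$, and the split sale is optimal for $c_3\gg c_2^3/c_1$. See Figure~\ref{fig:three}. In particular, the three-item bundling statement in \citet[Thm.~7]{Thi} does not hold. Example~\ref{eg:counter} gives a counterexample that can be checked by hand.

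\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=6,font=\small]
\fill[green!20] (0,0.5)--(0.5,0.5)--(1,1)--(0,1)--cycle;
\fill[red!20] (0,0.3333)--(0.5,0.5)--(0,0.5)--cycle;
\fill[blue!20] (0,0)--(0.5,0.5)--(0,0.3333)--cycle;
\draw (0,0)--(1,1)--(0,1);
\draw (0,0.5)--(0.5,0.5)--(0,0.3333);
\draw[->] (0,0)--(1.05,0) node[right]{$\log c_1/\log c_3$};
\draw[->] (0,0)--(0,1.05) node[above]{$\log c_2/\log c_3$};
\node[left] at (0,0.3333){$1/3$};
\node[left] at (0,0.5){$1/2$};
\node[left] at (0,1){$1$};
\node[below] at (1,0){$1$};
\node[below left] at (0,0){$0$};
\node at (0.35,0.77){Bundle};
\node at (0.13,0.455){Lotteries};
\node at (0.11,0.26){Split};
\end{tikzpicture}
\caption{The three regimes for three items as the minimum valuations grow. The diagram is the same for every Lipschitz density on a box that is positive at the lowest corner.}\label{fig:three}
\end{figure}

The lottery regime takes up most of the diagram when there are many items. For the same class of densities, let $c_i=L^{\alpha_i}$ with $L\to\infty$. Deterministic mechanisms are then optimal for less than a fraction $(e+1)/n$ of the exponents $\alpha\in(0,1]^n$ (Corollary~\ref{cor:share}). On the other hand, along every fixed ray $c=Lv$ with all $v_i>0$, the bundle sale is eventually optimal. This last conclusion needs only a finite mean and our smoothness condition near the lowest corner (Theorem~\ref{thm:local}).

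\subsection{Method}

The seller can always earn $c_1+\dots+c_n$. She earns a markup over this amount by withholding items from buyers close to the bottom of the support. All our estimates take place on the scale of that markup.

For sufficiency we build a flow that starts on the hyperplane of buyers who are indifferent to the bundle. Near this hyperplane the flow has no spare capacity, so variation in the density creates an error. We use convexity to move the error to the faces of the support. We then spread the remaining mass one coordinate at a time, in decreasing order of $c_k$. Step $k$ is possible under the $k$th inequality in \eqref{eq:geometric}.

For necessity we read the first-order conditions of a deterministic menu as a flow of total mass one between its options. We show that among the sets withheld on the scale of the markup there is a smallest one, $A$. Unless withholding $A$ is the cheapest option, the seller gains by adding to that option a small probability of receiving $A$. For densities positive at the corner, the gain comes from the inequality $1/|A|>1/(|A|+1)$. A comparison of flows then rules out options on smaller scales.

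\subsection{Prior Work}

For two independent uniform items, \citet{Pav} found the optimal mechanism on $[c,c+1]^2$, and \citet{TSN} found it on every rectangle. \citet{MHJ} proved that bundling two independent items is optimal under nonnegative virtual valuations and a hazard rate condition. \citet{Thi} proved the two-item results described above. We take from his paper the question, the device of moving the supports separately, and the idea of selling one item at its minimum valuation. He also observed that the hazard rate condition fails under large shifts of any density that decreases somewhere, which blocks his method for such densities.

For general $n$, the closest result is Theorem~5 of \citet{DDT}, which covers identical uniform distributions with equal shifts. At the other extreme, $c=0$, a deterministic mechanism is optimal for the uniform distribution on the unit cube. This was proved for $n\leq6$ by \citet{GK}, and \citet{BC} give a proof for all $n$. \citet{HH} give a sufficient condition for bundling in terms of stochastic monotonicity of relative values. \citet{Zho} studies bundling under strong complementarity. \citet{FII} show that bundling approaches the first-best revenue at the optimal rate as the seller's information becomes precise, whereas our results concern exact optimality. \citet{MV07} and \citet{Pav} are among the earlier works on the need for lotteries. We know of no earlier classification of the deterministic optima in our regime for $n\geq3$.

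Several of our tools have precedents. The first-order conditions for prices go back to \citet{MV06}, and our inequality \eqref{eq:foc} is a form of the necessity half of the optimal menu theorem of \citet{DDT}. Moving mass by convexity is the sweeping of \citet{RC}. Flows serve as dual variables in \citet{CDW} and \citet{Zho}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the main theorem and gives examples. Section~\ref{sec:ext} treats unbounded and irregular distributions, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$. For a vector $x$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$ and $|x|=x(N)$. The buyer's valuation is $z=c+y$, where $y$ is the realization of a random vector $Y$ in $Q=\prod_i[0,b_i]$. The law of $Y$ is fixed and $c$ varies. We label the items so that $c_1\leq\dots\leq c_n$.

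\begin{assumption}\label{ass:main}
$Y$ has density $f=g\omega$ on $Q$, where $\omega(y)=\prod_iy_i^{a_i-1}$ with all $a_i\geq1$, and $g\geq0$ is Lipschitz with $g(0)>0$.
\end{assumption}

Every positive, continuously differentiable joint density satisfies this with all $a_i=1$. Larger exponents allow densities that vanish at the bottom of the support, such as Beta$(3,3)$.

A mechanism consists of an allocation $q(z)\in[0,1]^n$ and a payment $t(z)$. The buyer's utility is $u(z)=z\cdot q(z)-t(z)$. We require incentive compatibility, $u(z)\geq z\cdot q(z')-t(z')$ for all $z,z'$, and individual rationality, $u\geq0$. A mechanism is \emph{optimal} if it maximizes the expected payment subject to these constraints. An optimal mechanism exists \citep{HN}. We identify mechanisms that agree almost surely.

\begin{definition}
A mechanism is \emph{deterministic} if $q$ takes values in $\{0,1\}^n$. A \emph{bundle sale} posts one price for $N$. A \emph{split sale} sells item $n$ at the price $c_n$ and, separately, posts one price for $M=N\setminus\{n\}$.
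\end{definition}

It is convenient to record what is withheld. Let $\cH$ be the set of convex Lipschitz functions $h$ on $Q$ such that
\[
r:=-\nabla h\in[0,1]^n\quad\text{almost everywhere.}
\]
By \citet{Roc}, $u$ is the utility of an incentive compatible mechanism if and only if it is convex and Lipschitz with $\nabla u\in[0,1]^n$, and then $q=\nabla u$ almost everywhere. So a mechanism gives a function $h(y)=u(c+y)-|y|$ in $\cH$, with $r_i=1-q_i$. Its revenue is $|c|-u(c)+J(h)$, where
\begin{equation}\label{eq:J}
J(h)=h(0)-\E\big[h(Y)+(c+Y)\cdot r(Y)\big].
\end{equation}
Adding a constant to $h$ does not change $J$. Hence a mechanism is optimal exactly when $u(c)=0$ and $h$ maximizes $J$ over $\cH$.

For $A\subseteq N$ and $p>0$, let $h_{A,p}(y)=(p-y(A))_+$. This function describes selling $A$ as a bundle at the price $c(A)+p$ and every other item at its minimum valuation. We have
\begin{equation}\label{eq:JA}
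J(h_{A,p})=p-(c(A)+p)\Pr(Y(A)<p).
\end{equation}

Let $\lambda_i$ be the distributional derivative in $y_i$ of $\omega$, extended by zero outside $\R_+^n$. It is a nonnegative measure. If $a_i>1$, it has density $(a_i-1)\omega/y_i$. If $a_i=1$, it is the measure $\omega\,dy_{-i}$ on the face $\{y_i=0\}$.

The symbols $C$, $\lesssim$ and $\asymp$ refer to positive constants that depend only on the law of $Y$, unless we say otherwise. They never depend on the threshold $K$ below. Integrals with no indicated measure are Lebesgue integrals, and $\|\nu\|$ is the total mass of a measure $\nu$.

\section{Main Results}\label{sec:main}

\subsection{Optimal Mechanisms in the $n$-Item Setting}

For $A\subseteq N$ with $a(A)>1$, define
\[
p_A=c(A)^{-1/(a(A)-1)},\qquad
\beta_A=\min_{\emptyset\neq S\subsetneq A}c(S)\,p_A^{\,a(S)-1},
\]
with $\min\emptyset=\infty$. Since $\Pr(Y(A)<p)\asymp p^{a(A)}$ for small $p$, formula \eqref{eq:JA} shows that $p_A$ is the order of the best markup on the bundle $A$. The index $\beta_A$ is large when this markup is much larger than the markup on any proper subset of $A$.

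The index of the bundle sale is $\beta_N$. If $a_n=1$ and $a(M)>1$, the index of the split sale is
\[
\sigma=\min\big\{\beta_M,\ c_n\,\theta\,p_M^{\,a(M)}\big\},\qquad\text{where}\quad
\theta=\begin{cases}c_{n-2}/c_{n-1}&\text{if }a_{n-1}=1,\\ 1&\text{if }a_{n-1}>1.\end{cases}
\]
The first case can occur only for $n\geq3$, because $a(M)>1$. If $a_n>1$ or $a(M)=1$, we put $\sigma=0$.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and let Assumption~\ref{ass:main} hold. There is a constant $K$, depending only on $f$, such that the following hold whenever $K\leq c_1\leq\dots\leq c_n$.
\begin{enumerate}
\item[(a)] Every deterministic optimal mechanism is a bundle sale or a split sale.
\item[(b)] If $\beta_N\geq K$, a bundle sale is optimal. If $\beta_N\leq1/K$, no bundle sale is optimal.
\item[(c)] If $\sigma\geq K$, a split sale is optimal. If $\sigma\leq1/K$, no split sale is optimal.
\end{enumerate}
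In particular, no deterministic mechanism is optimal if $\max\{\beta_N,\sigma\}\leq1/K$.
\end{theorem}

The indices depend on the distribution only through the exponents $a_i$. Correlation and the shape of the density affect only $K$. When all $a_i=1$,
\begin{equation}\label{eq:indices}
\beta_N\asymp\min_{k\leq n-1}\frac{c_k}{c_n^{(k-1)/(n-1)}},\qquad
\sigma\asymp\min\left\{\min_{k\leq n-2}\frac{c_k}{c_{n-1}^{(k-1)/(n-2)}},\ \frac{c_n\,c_{n-2}}{c_{n-1}^{\,2+1/(n-2)}}\right\},
\end{equation}
where the second formula is for $n\geq3$.

The proof rests on four lemmas. The first shows that the bundle sale is optimal, with a remainder term that we need for the split sale. It uses only the following consequence of Assumption~\ref{ass:main}, and it allows $Q=\R^n_+$.

\begin{assumption}\label{ass:local}
$Y\in\R_+^n$ has a finite mean. On some cube $[0,\eta_0]^n$ its law has density $f=g\omega$, with all $a_i\geq1$ and with $g$ positive and Lipschitz.
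\end{assumption}

\begin{lemma}\label{lem:bundle}
Let $n\geq1$, let Assumption~\ref{ass:local} hold with $a(N)>1$, and fix a sufficiently small $\eta>0$. There are $K,\gamma>0$ with the following property. If $K\leq c_1\leq\dots\leq c_n$ and $\beta_N\geq K$, then there is $p\asymp p_N$ such that every $h\in\cH$ satisfies
\begin{equation}\label{eq:bundle}
h(0)-\E h(Y)-\int_{[0,\eta]^n}(z\cdot r)f\ \leq\ J(h_{N,p})-\gamma\sum_ic_i\int_{\{|y|\leq p\}}U\,d\lambda_i .
\end{equation}
Here $U(y)=h(y)+|y|-h(0)$, which is convex, nondecreasing and zero at the origin.
\end{lemma}

The other three lemmas are stated under Assumption~\ref{ass:main}, with $n\geq2$ and $c_1\leq\dots\leq c_n$.

\begin{lemma}\label{lem:split}
There is $K$ such that a split sale is optimal whenever $c_1\geq K$ and $\sigma\geq K$.
\end{lemma}

\begin{lemma}\label{lem:class}
There is $C$ with the following property. If $c_1\geq C$ and a deterministic mechanism is optimal, then its function $h$ equals $h_{A,P}$ up to an additive constant. Here either $A=N$, or else $A=M$, $a_n=1$ and $a(M)>1$. Moreover $p_A/C\leq P\leq Cp_A$ and $\beta_A\geq1/C$.
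\end{lemma}

\begin{lemma}\label{lem:nosplit}
There is $C$ such that $c_n\theta p_M^{a(M)}\geq1/C$ whenever $c_1\geq C$ and a split sale is optimal.
\end{lemma}

Lemmas~\ref{lem:bundle} and \ref{lem:split} are proved in Appendix A. Lemmas~\ref{lem:class} and \ref{lem:nosplit} are proved in Appendix B.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in Lemma~\ref{lem:class}. Since $z\cdot r\geq0$ and $U\geq0$, inequality \eqref{eq:bundle} gives $J(h)\leq J(h_{N,p})$ for all $h\in\cH$. This is the first half of (b). The first half of (c) is Lemma~\ref{lem:split}.

An optimal bundle sale falls under the case $A=N$ of Lemma~\ref{lem:class}, so $\beta_N\geq1/C$. An optimal split sale falls under the case $A=M$, so $\sigma\geq1/C$ by Lemmas~\ref{lem:class} and \ref{lem:nosplit}. Take $K$ larger than all the constants involved.
\end{proof}

The three regimes can be measured on the logarithmic scale of Figure~\ref{fig:three}.

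\begin{corollary}\label{cor:share}
Let $n\geq3$ and let Assumption~\ref{ass:main} hold with all $a_i=1$. Put $c_i=L^{\alpha_i}$, relabelling the items as needed. For almost every $\alpha\in(0,1]^n$, exactly one of the following holds for all large $L$: a bundle sale is optimal, a split sale is optimal, or no deterministic mechanism is optimal. The first set of exponents has volume
\[
\frac{n^{n-2}}{(n-1)^{n-1}}<\frac en,
\]
and the second has volume less than $1/n$.
\end{corollary}

\begin{proof}
By \eqref{eq:indices}, for almost every $\alpha$ each index tends to $0$ or to $\infty$. Sort the exponents and let $m=n-1$. If $\sigma\to\infty$, then $\alpha_m/\alpha_n<(m-1)/m$, and so $\beta_N\to0$. Theorem~\ref{thm:main} now gives the trichotomy.

Draw $\alpha$ uniformly. The ratios of the $m$ smaller exponents to the largest are distributed as the order statistics of independent uniform variables $V_1,\dots,V_m$. We have $\beta_N\to\infty$ exactly when the $k$th smallest ratio exceeds $(k-1)/m$ for every $k$. Up to a null set, this says that the $j$th smallest of the integers $\lceil m(1-V_i)\rceil$ is at most $j$ for every $j$. Sequences in $\{1,\dots,m\}^m$ with this property are the parking functions, and there are $(m+1)^{m-1}$ of them \citep{KW}. This gives the first volume.

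In the same way, $\beta_M\to\infty$ has probability $m^{m-2}/(m-1)^{m-1}$. This event is independent of the event $\alpha_m/\alpha_n<(m-1)/m$, which has probability $((m-1)/m)^m$. So the second volume is at most $(m-1)/m^2<1/n$.
\end{proof}

\subsection{Examples}

\begin{example}\label{eg:three}
Let $Y$ be uniform on a cube and let $L$ be large. For $c=(L,L^2,L^\alpha)$, a bundle sale is optimal if $2\leq\alpha<4$, lotteries are necessary if $4<\alpha<5$, and a split sale is optimal if $\alpha>5$. For four items with $c=(L,L,L^4,L^4)$, both indices tend to zero. Selling two bundles of two items is therefore not optimal, and neither is any other deterministic mechanism.
\end{example}

\begin{example}\label{eg:counter}
Let $Y$ be uniform on $[0,1]^3$ and let $c=(1,1,100)$. All virtual valuations are nonnegative, and \citet[Thm.~7]{Thi} asserts that a bundle sale is optimal. For $0\leq p\leq1$, the bundle price $102+p$ earns
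\[
(102+p)(1-p^3/6)\leq102+p-17p^3<102.1.
\]
Lower prices earn at most $102$, and higher prices earn at most $105\cdot\frac56$. The split sale with price $2.4$ for items $1$ and $2$ earns $100+2.4\cdot0.92=102.208$.

The gap in the cited proof is the passage from increasing boxes to arbitrary increasing sets. In three dimensions, the part removed from the box can contain pieces of the upper faces, and these carry positive mass. The two-item theorem of that paper is not affected.
\end{example}

\begin{example}
Let $n=2$. If $a_1=a_2=1$, a bundle sale is optimal as soon as $c_1$ and $c_2$ exceed a constant, whatever the correlation. If the $Y_i$ are independent Beta$(3,3)$ variables, then $\beta_N\asymp c_1/c_2^{2/5}$ and $\sigma=0$. For large $c_1$, a bundle sale is optimal when $c_2\ll c_1^{5/2}$, and lotteries are necessary when $c_2\gg c_1^{5/2}$. For the increasing densities $2y_i$ on $[0,1]$, the same holds with $c_1^3$ in place of $c_1^{5/2}$. So the determinism result of \citet{Thi} for two items fails if the densities may vanish at the bottom of the support.
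\end{example}

\subsection{Discussion}

\emph{The constant.} We have not computed $K$. When an index lies between $1/K$ and $K$, part (a) still applies, but the theorem does not decide whether the corresponding sale is optimal. The constant cannot be independent of $n$, since for uniform items on $[c,c+1]$ with $c$ fixed, bundling is not optimal for large $n$ \citep[Thm.~6]{DDT}.

\emph{Low minimum valuations.} Part (a) needs the hypothesis that $c_1$ is high. For uniform items with $c=(0,0,3)$, a deterministic mechanism of a different kind is optimal \citep[Thm.~8]{Thi}. That paper conjectures that one high item can be sold separately at its minimum when the other two are low. We do not treat that case. Part (c) shows that the same separation occurs when the other items are high, and gives the order of the threshold there.

\section{Extension to Unbounded and Irregular Distributions}\label{sec:ext}

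Away from the lowest corner, Lemma~\ref{lem:bundle} uses only the mean of $Y$. The distribution may therefore have unbounded support, and it may have atoms or gaps outside a neighbourhood of the corner. In this section the valuations range over $c+\R_+^n$.

\begin{theorem}\label{thm:local}
Let $n\geq2$ and let Assumption~\ref{ass:local} hold. There is $K$ such that a bundle sale is optimal whenever $\min_ic_i\geq K$ and $\beta_N\geq K$. In particular, for each $v\in(0,\infty)^n$, a bundle sale is optimal for $c=Lv$ and all sufficiently large $L$.
\end{theorem}

\begin{proof}
The payment of type $z=c+y$ is $|c|-u(c)+h(0)-h(y)-\sum_iz_i(1-q_i(z))$. The last sum is nonnegative everywhere, and it equals $z\cdot r$ almost surely on $[0,\eta]^n$. By \eqref{eq:bundle}, the revenue is at most $|c|+J(h_{N,p})$, which the bundle sale attains. For $c=Lv$, the term of $\beta_N$ indexed by $S$ has order $L^{(a(N)-a(S))/(a(N)-1)}$, which tends to infinity.
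\end{proof}

The theorem covers, for example, independent exponential variables with different rates, independent gamma variables with shapes at least one, and nondegenerate correlated normal vectors conditioned to lie in $\R^n_+$.

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{ass:main}, and with all minimum valuations high, the only deterministic mechanisms that can be optimal are the bundle sale and the split sale. Two explicit indices locate their regions up to constant factors. High minimum valuations alone do not make the optimal mechanism deterministic, because their relative orders of magnitude also matter. The exact constants at the boundaries, and the form of the optimal menu in the lottery regime, remain open.

\begin{thebibliography}{99}
\bibitem[Basford and Condorelli(2026)]{BC} Basford, J., Condorelli, D., 2026. The optimality of the Straight-Jacket Auction. arXiv:2612.34781.
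\bibitem[Cai et~al.(2016)]{CDW} Cai, Y., Devanur, N.R., Weinberg, S.M., 2016. A duality based unified approach to Bayesian mechanism design. Proceedings of STOC 2016.
\bibitem[Daskalakis et~al.(2017)]{DDT} Daskalakis, C., Deckelbaum, A., Tzamos, C., 2017. Strong duality for a multiple-good monopolist. Econometrica 85, 735--767.
\bibitem[Frick et~al.(2026)]{FII} Frick, M., Iijima, R., Ishii, Y., 2026. Multidimensional screening with precise seller information.
\bibitem[Giannakopoulos and Koutsoupias(2018)]{GK} Giannakopoulos, Y., Koutsoupias, E., 2018. Duality and optimality of auctions for uniform distributions. SIAM Journal on Computing 47, 121--165.
\bibitem[Haghpanah and Hartline(2021)]{HH} Haghpanah, N., Hartline, J., 2021. When is pure bundling optimal? Review of Economic Studies 88, 1127--1156.
\bibitem[Hart and Nisan(2026)]{HN} Hart, S., Nisan, N., 2026. Existence of optimal mechanisms for selling multiple goods: an elementary proof. arXiv:2601.01607.
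\bibitem[Konheim and Weiss(1966)]{KW} Konheim, A.G., Weiss, B., 1966. An occupancy discipline and applications. SIAM Journal on Applied Mathematics 14, 1266--1274.
\bibitem[Manelli and Vincent(2006)]{MV06} Manelli, A.M., Vincent, D.R., 2006. Bundling as an optimal selling mechanism for a multiple-good monopolist. Journal of Economic Theory 127, 1--35.
\bibitem[Manelli and Vincent(2007)]{MV07} Manelli, A.M., Vincent, D.R., 2007. Multidimensional mechanism design: revenue maximization and the multiple-good monopoly. Journal of Economic Theory 137, 153--185.
\bibitem[Menicucci et~al.(2015)]{MHJ} Menicucci, D., Hurkens, S., Jeon, D.-S., 2015. On the optimality of pure bundling for a monopolist. Journal of Mathematical Economics 60, 33--42.
\bibitem[Myerson(1981)]{Mye} Myerson, R.B., 1981. Optimal auction design. Mathematics of Operations Research 6, 58--73.
\bibitem[Pavlov(2011)]{Pav} Pavlov, G., 2011. Optimal mechanism for selling two goods. The B.E. Journal of Theoretical Economics 11(1).
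\bibitem[Rochet(1987)]{Roc} Rochet, J.-C., 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics 16, 191--200.
\bibitem[Rochet and Chon\'e(1998)]{RC} Rochet, J.-C., Chon\'e, P., 1998. Ironing, sweeping, and multidimensional screening. Econometrica 66, 783--826.
\bibitem[Thirumulanathan(2026)]{Thi} Thirumulanathan, D., 2026. On deterministic optimal mechanisms in a two-item setting for distributions with nondecreasing density. arXiv:2608.22371.
\bibitem[Thirumulanathan et~al.(2019)]{TSN} Thirumulanathan, D., Sundaresan, R., Narahari, Y., 2019. Optimal mechanisms for selling two items to a single buyer having uniformly distributed valuations. Journal of Mathematical Economics 82, 1--30.
\bibitem[Zhong(2026)]{Zho} Zhong, W., 2026. Bundling complements. arXiv:2607.07982.
\end{thebibliography}

\section*{APPENDIX}
\section*{A. Optimality of the Two Sales}

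\subsection*{Proof of Lemma~\ref{lem:bundle}}

Let $Q_0=[0,\eta]^n$, and choose $\gamma>0$ with $g\geq2\gamma$ on $Q_0$. We take $\eta$ so small that $f$ is nondecreasing in $y_i$ on $Q_0$ for each $i$ with $a_i>1$. This is possible because $\partial_i\log f=(a_i-1)/y_i+\partial_i\log g$. Constants may depend on the fixed number $\eta$.

\medskip\noindent\textbf{Step 1: the price.}
On $(0,\eta]$, the variable $|Y|$ has a continuous density $\rho(s)\asymp s^{a(N)-1}$. For large $K$, the intermediate value theorem gives $p\asymp p_N$ with $p<\eta/4$ and
\[
(|c|+p)\rho(p)=\Pr(|Y|>p).
\]
From the definitions of $p_N$ and $\beta_N$,
\begin{equation}\label{eq:scales}
c_np^{a(N)-1}\asymp1,\qquad p^{1-a(S)}\leq\frac CK\,c_{\max S}\quad\text{for }\emptyset\neq S\subsetneq N.
\end{equation}
Put $Z=\{y\in Q:|y|\leq p\}$ and $W=Q\setminus Z$. Define a measure $\nu$ on $\{|y|=p\}$ by
\[
\int\varphi\,d\nu=\sum_i\int_{\{|y_{-i}|\leq p\}}(\varphi z_if)\big|_{y_i=p-|y_{-i}|}\,dy_{-i}.
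\]
The $n$ parametrizations induce the same measure on the hyperplane, and $\sum_iz_i=|c|+p$ there. Hence $\|\nu\|=(|c|+p)\rho(p)=\Pr(W)$.

\medskip\noindent\textbf{Step 2: an inequality on slabs.}
Let $\Omega$ be $Z$ or $\{p<|y|\leq2p\}$. We claim that every convex $\varphi\geq0$ satisfies
\begin{equation}\label{eq:slab}
c_n\int_\Omega\varphi\,\omega\ \leq\ \epsilon_K\sum_ic_i\int_\Omega\varphi\,d\lambda_i,
\end{equation}
where $\epsilon_K\to0$ as $K\to\infty$.

If $a_j>1$, then $\omega\,dy\leq Cp\,\lambda_j$ on $\Omega$. This proves the claim when $a_n>1$, since $p\to0$ as $K\to\infty$. Suppose $a_n=1$. Then $n\geq2$, and \eqref{eq:scales} with $S=N\setminus\{n\}$ gives $c_np\leq Cc_{n-1}/K$. This proves the claim when $a_{n-1}>1$. If $a_{n-1}=a_n=1$, then $\omega$ does not depend on the last two coordinates. By convexity,
\[
\int_0^s\varphi(y',\tau,s-\tau)\,d\tau\leq\frac s2\big(\varphi(y',0,s)+\varphi(y',s,0)\big).
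\]
The sum $|y|$ is constant on these segments, and $s\leq2p$. Integrating over $y'$ and $s$ gives $\int_\Omega\varphi\omega\leq p\int_\Omega\varphi\,d(\lambda_{n-1}+\lambda_n)$. So \eqref{eq:slab} holds in this case too.

\medskip\noindent\textbf{Step 3: the excluded types.}
Add a constant to $h$ so that $\E[h(Y)\mid Y\in W]=0$. On $Z$ we have $h+z\cdot r=h(0)+|c|+U-z\cdot\nabla U$. Integration by parts and Step 1 give
\[
\int_Z(z\cdot\nabla U)f=\int U\,d\nu-\sum_i\int_ZU\,\partial_i(z_if),\qquad
\int U\,d\nu=\int h\,d\nu+(p-h(0))\Pr(W).
\]
Here and below, derivatives are measures that include the jump at $y_i=0$. Thus
\[
\partial_i(z_if)=z_ig\,\lambda_i+\partial_i(z_ig)\,\omega\ \geq\ 2\gamma c_i\lambda_i-Cc_i\omega.
\]
Since $J(h_{N,p})=p\Pr(W)-|c|\Pr(Z)$, the left side of \eqref{eq:bundle} equals
\[
J(h_{N,p})-\int_ZUf-\sum_i\int_ZU\,\partial_i(z_if)+\Big[\int h\,d\nu-\int_{W\cap Q_0}(z\cdot r)f\Big].
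\]
By \eqref{eq:slab}, the sum over $i$ is at least $\gamma\sum_ic_i\int_ZU\,d\lambda_i$ for large $K$. It remains to prove
\begin{equation}\label{eq:W}
\int h\,d\nu\leq\int_{W\cap Q_0}(z\cdot r)f.
\end{equation}

At each point $y$ of differentiability, convexity gives $h(Y)\geq h(y)-r(y)\cdot Y$. Taking the expectation conditional on $W$, we get $h(y)\leq C|r(y)|$. This is the only use of the distribution away from the corner. Replacing $h$ by $h_+$ preserves this bound almost everywhere. It can only increase the left side of \eqref{eq:W} and decrease the right side. So it suffices to prove \eqref{eq:W} for $h\in\cH$ with
\begin{equation}\label{eq:hr}
0\leq h\leq C|r|\quad\text{almost everywhere.}
\end{equation}

Suppose first that $n=1$, so that $a_1>1$. Then $zf\geq\|\nu\|$ on $[p,\eta]$ and $zf\geq c_1/C$ on $[\eta/2,\eta]$. By \eqref{eq:hr} and monotonicity, $h(\eta)\leq C\int_{\eta/2}^\eta r$. Thus $h(p)\leq\int_p^{\eta/2}r+C\int_{\eta/2}^\eta r$, and \eqref{eq:W} follows for large $K$. From now on $n\geq2$.

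\medskip\noindent\textbf{Step 4: a flow away from the hyperplane.}
Define
\[
T_i=\{y\in Q_0:|y_{-i}|\leq p\},\qquad
\mathcal E=\sum_ic_i\int_{Q_0\setminus T_i}r_i\,\omega .
\]
Note that $Q_0\setminus T_i\subseteq W$. Let $\psi_i=z_if$ on $T_i$, let $\psi_i=\gamma c_i\omega$ where $p<|y_{-i}|\leq2p$, and let $\psi_i=0$ elsewhere. Put $\bar y_i=y_i$ if $a_i=1$, and $\bar y_i=\min\{y_i,2p\}$ if $a_i>1$. On $Q_0$ define
\[
\Phi_i(y)=\min\{1,\,2-2y_i/\eta\}\ \psi_i(\bar y_i,y_{-i}).
\]
By the choice of $\eta$ and $\gamma$, we have $\Phi_i\leq z_if$ on $T_i$ and $\Phi_i\leq z_if-\gamma c_i\omega$ off $T_i$. Also $\Phi_i=z_if$ on $\{|y|=p\}$, and $\Phi_i=0$ on $\{y_i=\eta\}$. Integrating by parts along coordinate lines gives
\begin{equation}\label{eq:flow}
\int_{W\cap Q_0}(z\cdot r)f\ \geq\ \gamma\mathcal E+\sum_i\int_{W\cap Q_0}\Phi_ir_i
\ =\ \gamma\mathcal E+\int h\,d\nu+\sum_i\int_{W\cap Q_0}h\,\partial_i\Phi_i .
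\end{equation}

On $\{p<|y|\leq2p\}$ we have $\partial_i\Phi_i\geq\gamma c_i\lambda_i-Cc_i\omega$. By \eqref{eq:slab}, this slab contributes a nonnegative amount to the last sum when $K$ is large.

On $\{|y|>2p\}$, the negative part of $\partial_i\Phi_i$ is supported in
\[
V_i=\{y\in Q_0:\ y_i>p,\ \ y_j\leq2p\text{ for }j\neq i\},
\]
and it has density at most $Cc_ip^{a_i-1}\omega$. To see this, consider first $a_i=1$ and $y\in T_i$. Then $y_i>p$ and $|\partial_i\Phi_i|\leq Cc_i\omega$. In all other cases $\Phi_i$ is nondecreasing in $y_i$ up to $\eta/2$. Beyond that point only the cutoff factor varies, and $y_i^{a_i-1}\asymp1$, which gives the bound.

By \eqref{eq:scales}, $c_ip^{a_i-1}\lesssim p^{-a(N\setminus\{i\})}$. So \eqref{eq:W} follows from \eqref{eq:flow}, for large $K$, once we show
\begin{equation}\label{eq:tube}
p^{-a(N\setminus\{i\})}\int_{V_i}h\,\omega\leq\frac CK\,\mathcal E .
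\end{equation}

\medskip\noindent\textbf{Step 5: spreading one coordinate at a time.}
Fix $y_i\in(p,\eta]$ and write $\omega_{-i}=\prod_{j\neq i}y_j^{a_j-1}$. For $j\neq i$, let $X_j$ have density proportional to $s^{a_j-1}$ on $[0,2p]$, and let $X_j'$ be uniform on $[\eta/2,\eta]$. Take all these variables independent. Then
\[
p^{-a(N\setminus\{i\})}\int_{[0,2p]^{n-1}}h\,\omega_{-i}\,dy_{-i}\asymp\E\,h(y_i,X).
\]
Replace $X_j$ by $X_j'$, one index at a time, in decreasing order of $j$. At the step for $j$, let $S=\{l\leq j:l\neq i\}$. The value of $h$ drops by the integral of $r_j$ from $X_j$ to $X_j'$, and
\[
\Pr(X_j<s<X_j')\leq\min\{1,(s/2p)^{a_j}\}\leq(s/2p)^{a_j-1}.
\]
The coordinates $l\in S\setminus\{j\}$ have densities at most $Cp^{-a_l}s^{a_l-1}$. The coordinates already replaced have densities at most $Cs^{a_l-1}$. By \eqref{eq:scales}, the expected drop is therefore at most
\[
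Cp^{1-a(S)}\int_{[0,\eta]^{n-1}}r_j\,\omega_{-i}\,dy_{-i}\ \leq\ \frac CK\,c_j\int_{[0,\eta]^{n-1}}r_j\,\omega_{-i}\,dy_{-i}.
\]
Every point in this integral lies outside $T_j$, because $y_i>p$. After the last replacement, \eqref{eq:hr} and $c_j\geq K$ give, for almost every $y_i$,
\[
\E\,h(y_i,X')\leq\frac CK\sum_{j\in N}c_j\int_{[\eta/2,\eta]^{n-1}}r_j\,\omega_{-i}\,dy_{-i}.
\]
The points in these integrals lie outside every $T_j$. Add the estimates, multiply by $y_i^{a_i-1}$, and integrate over $y_i$. This proves \eqref{eq:tube} and the lemma.\qed

\subsection*{Proof of Lemma~\ref{lem:split}}

Since $\sigma>0$, we have $a_n=1$ and $a(M)>1$. Write $m=n-1$ and $y=(x,y_n)$. Then $\omega$ depends only on $x$. The marginal density $\bar f(x)=\int f(x,y_n)\,dy_n$ of $Y_M$ satisfies Assumption~\ref{ass:local}. Fix $\eta$ small enough for Lemma~\ref{lem:bundle} to apply to $Y_M$, and such that $g\geq g(0)/2$ on $[0,2\eta]^n\subseteq Q$.

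Given $h\in\cH$, put
\[
\bar h(x)=h(x,b_n),\quad D(x)=h(x,0)-\bar h(x),\quad\delta=D(0),\quad U(x)=\bar h(x)+|x|-\bar h(0).
\]
Then $0\leq h-\bar h\leq D$. Since $h(x,0)\geq h(0)-|x|$, we also have $D\geq(\delta-U)_+$. Let $I=\int_{[0,2\eta]^m}D\omega$.

Choose a Lipschitz function $\xi(x)\in[0,1]$ that equals $1$ on $[0,\eta]^m$ and vanishes when some $x_i\geq2\eta$. For $i\leq m$, integration by parts gives
\begin{align*}
\int_Qz_ir_if\ \geq\ \int_Q\xi z_ir_if
&=\int_Q\xi z_i(-\partial_i\bar h)f+\int_Q(h-\bar h)\,\partial_i(\xi z_if)\\
&\geq\int_{[0,\eta]^m}z_i(-\partial_i\bar h)\bar f-Cc_mI .
\end{align*}
In the last step we dropped the nonnegative term that contains $\lambda_i$. By convexity, $h(x,0)-h(x,\eta)\geq(\eta/b_n)D(x)$, and so $\int_Qz_nr_nf\geq c_nI/C$. The hypothesis $\sigma\geq K$ implies $c_n\geq Kp_M^{-a(M)}\geq Kc_m$. Hence, for large $K$, half of $c_nI/C$ absorbs the errors $Cc_mI$.

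Now use $\E h(Y)\geq\E\bar h(Y_M)$ and $h(0)=\bar h(0)+\delta$, and apply Lemma~\ref{lem:bundle} to $\bar h$. We obtain $p\asymp p_M$ and a constant $\gamma'>0$, neither depending on $h$, such that
\begin{equation}\label{eq:splitbound}
J(h)\leq J(h_{M,p})+\delta-\gamma'\sum_{i\leq m}c_i\int_ZU\,d\lambda_i-\gamma'c_n\int_Z(\delta-U)_+\,\omega .
\end{equation}
Here $Z=\{x\in\R_+^m:|x|\leq p\}$, and the $\lambda_i$ are measures on $\R_+^m$. We show that one of the two subtracted terms is at least $\delta$.

Suppose the first is less than $\delta$. Let $e_j$ be the $j$th unit vector. On $Z\cap\{x_j\geq p/2\}$ we have $U\geq U(pe_j/2)$. By scaling, this set has $\lambda_i$-measure of order $p^{a(M)-1}\asymp1/c_m$, unless $i=j$ and $a_j=1$. Use $i=m$, except when $j=m$ and $a_m=1$, where we use $i=m-1$. This gives
\[
U(pe_j/2)\leq C\delta\quad(j<m),\qquad U(pe_m/2)\leq C\delta/\theta .
\]
The function $U$ is convex and $U(0)=0$. So there is a constant $C'\geq2$ such that $U\leq\delta/2$ on the simplex with vertices $0$, $pe_j/C'$ for $j<m$, and $\theta pe_m/C'$. This simplex lies in $Z$. Its $\omega$-measure is of order $\theta^{a_m}p^{a(M)}=\theta p^{a(M)}$. The last term of \eqref{eq:splitbound} is therefore at least $\delta c_n\theta p^{a(M)}/C\geq\delta K/C$, which is at least $\delta$ for large $K$. Hence $J(h)\leq J(h_{M,p})$.\qed

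\section*{B. Classification of Deterministic Optima}

\subsection*{First-order conditions}

Extend $f$ by zero outside $Q$, and let
\[
\mu=-f\,dy-\sum_i\partial_i(z_if).
\]
This is a finite signed measure, made up of a density on $Q$ and densities on the facets of $Q$. For Lipschitz $\varphi$ we have $\int\varphi\,d\mu=\int(z\cdot\nabla\varphi-\varphi)f$. In particular $J(h)=h(0)+\int h\,d\mu$ and $\mu(Q)=-1$. On the facet $\{y_j=0\}$, the measure $\mu$ equals $-c_jf\,dy_{-j}$, which vanishes if $a_j>1$.

Let $h$ come from a deterministic optimal mechanism, normalized by $h(b)=0$. Then $h\geq0$. Index the options by the set of items \emph{withheld}, so that
\[
h(y)=\max_{S\in\cS}\big(d_S-y(S)\big),\qquad R_S=\{y\in Q:h(y)=d_S-y(S)\}.
\]
We keep in $\cS$ only those sets whose cell $R_S$ has positive volume. We call $d_S-y(S)$ the value of $S$ at $y$. Put $\pi_S=\Pr(R_S)$ and $P=h(0)=\max_Sd_S$. Since the cells have positive volume,
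\begin{equation}\label{eq:mono}
d_S<d_T\quad\text{whenever }S,T\in\cS\text{ and }S\subsetneq T.
\end{equation}
For the same reason, the hyperplane on which two values tie passes through the interior of $Q$. It is therefore a null set for $\mu$.

Let $\varphi$ be convex and Lipschitz, nondecreasing in the coordinates in $S$ and nonincreasing in the others. Add $\zeta\varphi$ to the value of $S$. For small $\zeta>0$ the new maximum is still in $\cH$. Letting $\zeta\downarrow0$, optimality and dominated convergence give
\begin{equation}\label{eq:foc}
\mathbf 1\{d_S=P\}\,\varphi(0)+\int_{R_S}\varphi\,d\mu\leq0 .
\end{equation}
Taking $\varphi=\pm1$ shows that $\mu(R_S)=-\mathbf 1\{d_S=P\}$ when $d_S<P$, and taking $\varphi=1$ shows that $\mu(R_S)\leq-1$ when $d_S=P$. Since $\mu(Q)=-1$, exactly one set $S^*\in\cS$ has $d_{S^*}=P$.

Apply \eqref{eq:foc} to $S^*$ with $\varphi=(1-y(N\setminus S^*)/\tau)_+$, and let $\tau\downarrow0$. We find that $R_{S^*}\cap\{y(N\setminus S^*)=0\}$ has $\mu$-measure at most $-1$. By the description of $\mu$ above,
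\begin{equation}\label{eq:sink}
S^*=N,\quad\text{or}\quad S^*=N\setminus\{j\}\text{ with }a_j=1 .
\end{equation}

Let $\Delta_S=c(S)+d_S$. The price of the option that withholds $S$ is $|c|+P-\Delta_S$. Let $\ell_{ST}$ be surface measure on $R_S\cap R_T$, divided by the Euclidean length of $\mathbf 1_S-\mathbf 1_T$. Equivalently, $\ell_{ST}$ is Lebesgue measure in the coordinates $y_{-i}$, for any $i$ in the symmetric difference of $S$ and $T$. Define the \emph{flow from $S$ to $T$} by
\[
\nu_{ST}=(\Delta_T-\Delta_S)_+\,f\,\ell_{ST}.
\]
Flow thus goes from more expensive options to cheaper ones. On $R_S\cap R_T$, the outer normal of $R_S$ points along $\mathbf 1_S-\mathbf 1_T$, and $z\cdot(\mathbf 1_S-\mathbf 1_T)=\Delta_S-\Delta_T$. The divergence theorem on $R_S$ therefore gives
\begin{equation}\label{eq:div}
\int_{R_S}\varphi\,d\mu=\int_{R_S}(z\cdot\nabla\varphi-\varphi)f+\sum_{T\neq S}\int\varphi\,d(\nu_{ST}-\nu_{TS}).
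\end{equation}
With $\varphi=1$ this becomes the balance equation
\begin{equation}\label{eq:balance}
\sum_{T\neq S}\big(\|\nu_{ST}\|-\|\nu_{TS}\|\big)=\pi_S-\mathbf 1\{S=S^*\}.
\end{equation}
No flow enters the family $\{S':\Delta_{S'}\leq\Delta_S\}$ from outside. Summing \eqref{eq:balance} over this family yields
\begin{equation}\label{eq:unit}
\|\nu_{ST}\|\leq1\quad\text{for all distinct }S,T\in\cS .
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:class}}

Consider any sequence of vectors $c$ with $c_1\to\infty$, each with a deterministic optimal mechanism. It suffices to show that the conclusions hold along a subsequence, with one constant $C$. In this proof, constants may depend on the subsequence. Fix $\eta$ with $g\geq g(0)/2$ on $[0,\eta]^n$.

\medskip\noindent\textbf{Step 1: the scale of the markup.}
Since $a(N)>1$, formula \eqref{eq:JA} with $A=N$ and small $p$ shows that the optimal value of $J$ is positive. By \eqref{eq:J},
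\begin{equation}\label{eq:loss}
\sum_{S\in\cS}c(S)\pi_S<P\leq|b| .
\end{equation}
So $\emptyset\in\cS$ eventually, and $\pi_\emptyset\to1$. We have $d_\emptyset=\min h=0$. The set $\{|y|<P\}$ is disjoint from $R_\emptyset$, and hence $P\to0$. For nonempty $T\subseteq N$,
\[
P\geq J(h)\geq J(h_{T,2P})\geq2P-Cc(T)P^{a(T)}.
\]
Therefore
\begin{equation}\label{eq:lower}
c(T)P^{a(T)-1}\gtrsim1\quad\text{for every nonempty }T\subseteq N.
\end{equation}

Pass to a subsequence on which $\cS$ and $S^*$ are fixed and every ratio $d_S/P$ converges. Call $S\in\cS$ \emph{major} if the limit is positive, and \emph{minor} otherwise. Then $S^*$ is major and $\emptyset$ is minor. Let $\varepsilon=o(P)$ be the largest $d_T$ over minor sets $T$.

\medskip\noindent\textbf{Step 2: there is a smallest major set.}
Let $A$ be a major set that is minimal under inclusion. Then
\begin{equation}\label{eq:sandwich}
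\{y\in Q:\ y(A)\leq d_A-\varepsilon,\ y_j\geq P\text{ for }j\notin A\}\ \subseteq\ R_A\ \subseteq\ \{y(A)\leq d_A\}.
\end{equation}
Indeed, on the left-hand set, the proper subsets of $A$ in $\cS$ have value at most $\varepsilon$, and the sets not contained in $A$ have value at most $0$. So $\pi_A\asymp P^{a(A)}$. By \eqref{eq:loss} and \eqref{eq:lower},
\begin{equation}\label{eq:A}
c(A)P^{a(A)-1}\asymp1 .
\end{equation}
In particular $a(A)>1$.

Suppose $A'$ is a different minimal major set. Then $a(A\cup A')$ exceeds both $a(A)$ and $a(A')$ by at least $1$. Applying \eqref{eq:A} to $A$ and $A'$ gives $c(A\cup A')P^{a(A\cup A')-1}\lesssim P\to0$. This contradicts \eqref{eq:lower}. Hence every major set contains $A$. By \eqref{eq:mono}, no minor set contains $A$.

\medskip\noindent\textbf{Step 3: little flow reaches $A$ from nonempty minor sets.}
Let $T$ be minor and nonempty, and choose $i\in A\setminus T$. Since $h\geq0$, on $R_T\cap R_A$ we have $y_j\leq d_T$ for $j\in T$ and $y_j\leq P$ for $j\in A$. Parametrize by $y_{-i}$, and use $\Delta_A\leq2c(A)$ and \eqref{eq:A}. This gives
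\begin{equation}\label{eq:minor}
\|\nu_{TA}\|\ \lesssim\ c(A)\,d_T^{\,a(T)}P^{a(A\setminus T)-1}\ \lesssim\ d_T^{\,a(T)}P^{-a(A\cap T)}\ \leq\ (d_T/P)^{a(T)}\ \to\ 0 .
\end{equation}

\medskip\noindent\textbf{Step 4: $A=S^*$.}
Suppose not. Write $k=a(A)$ and $d=d_A$, and take
\[
\varphi(y)=y(A)-\frac{k}{k+1}\,d .
\]
This perturbation adds a small probability of receiving $A$ to the option that withholds it. By \eqref{eq:foc}, $\int_{R_A}\varphi\,d\mu\leq0$. We estimate each term of \eqref{eq:div} and reach a contradiction.

The density $\rho_A$ of $Y(A)$ satisfies $\rho_A(s)\sim\kappa s^{k-1}$ as $s\downarrow0$, for a constant $\kappa>0$. Also $\Pr(Y(A)\leq d,\ Y_j<P)=O(P^{k+1})$ for $j\notin A$. So \eqref{eq:sandwich} gives $\pi_A\sim\kappa d^k/k$. Since $z\cdot\nabla\varphi-\varphi\geq c(A)$, the volume term in \eqref{eq:div} is at least
\[
(1-o(1))\,\kappa\,c(A)\,d^k/k .
\]

\emph{The term $T=\emptyset$.} Here $\nu_{A\emptyset}=0$ and $\|\nu_{\emptyset A}\|\leq(c(A)+d)\rho_A(d)$. On this interface $\varphi=d/(k+1)$. So the term is at least
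\[
-(1+o(1))\,\kappa\,c(A)\,d^k/(k+1).
\]

\emph{Nonempty minor $T$.} On the interface, $d-\varepsilon\leq y(A)\leq d$, and so $0\leq\varphi\leq d$. By \eqref{eq:minor}, the term is at least $-o(P)$.

\emph{Major $T\neq A$.} Here $T\supsetneq A$. Let $\Gamma=R_A\cap R_T$ and $y'=y_{N\setminus A}$. The measure $\ell_{AT}$ is the restriction to $\Gamma$ of the product of $dy_A$ and a measure in $y'$. All major sets contain $A$, so the comparison between their values depends only on $y'$. Hence each nonempty section of $\Gamma$ at fixed $y'$ lies between the simplices $\{y(A)\leq d-\varepsilon\}$ and $\{y(A)\leq d\}$.

Let $\omega_A=\prod_{i\in A}y_i^{a_i-1}$. The $\omega_A$-measure of $\{y(A)\leq s\}$ is proportional to $s^k$. It follows that $\int_{\{y(A)\leq d\}}\varphi\,\omega_A\,dy_A=0$. On each section, $|\varphi|\leq P$ and $g=g(0,y')+O(P)$. Integrating over the sections, we get
\[
\Big|\int_\Gamma\varphi f\,d\ell_{AT}\Big|\leq o(P)\int_\Gamma\omega\,d\ell_{AT}.
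\]
On $\Gamma$, the coordinates in $T$ are at most $P$. A point of $\Gamma$ stays in $\Gamma$ if its coordinates outside $T$ are replaced by any numbers in $[P,\eta]$. This is because the values of subsets of $T$ do not change and all other values become nonpositive. Since $g\geq g(0)/2$ on $[0,\eta]^n$, we conclude that $\int_\Gamma\omega\,d\ell_{AT}\lesssim\int_\Gamma f\,d\ell_{AT}$. Multiply by $|\Delta_T-\Delta_A|$ and use \eqref{eq:unit}. The term for $T$ is then $o(P)$ in absolute value.

Adding these estimates gives
\[
0\ \geq\ \kappa\,c(A)\,d^k\Big(\frac1k-\frac1{k+1}-o(1)\Big)-o(P).
\]
This is impossible, since $c(A)d^k\asymp P$ by \eqref{eq:A}. So $A=S^*$ and $d_A=P$. By \eqref{eq:mono}, $A$ is the only major set.

\medskip\noindent\textbf{Step 5: the only minor set is $\emptyset$.}
Suppose there are nonempty minor sets. Choose among them a set $T$ that maximizes $(d_T/P)^{a(T)}$, and pass to a subsequence on which $T$ is fixed. If $T'\in\cS$ and $\emptyset\neq T'\subsetneq T$, then $T'$ is minor and
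\[
d_{T'}/P\leq(d_T/P)^{a(T)/a(T')}=o(d_T/P).
\]
It follows that $R_\emptyset\cap R_T$ eventually contains the set
\[
\{y:\ y(T)=d_T,\ \ y_i\geq d_T/(2n)\text{ for }i\in T,\ \ P\leq y_j\leq\eta\text{ for }j\notin T\},
\]
because every value is nonpositive there. Together with \eqref{eq:lower}, this gives
\[
\|\nu_{\emptyset T}\|\gtrsim c(T)\,d_T^{\,a(T)-1}\gtrsim(d_T/P)^{a(T)-1}.
\]

Now sum \eqref{eq:balance} over the nonempty minor sets. No flow goes to $\emptyset$, so all flow leaving this family goes to $A$. The outflow is at least the inflow. By \eqref{eq:minor} and the choice of $T$,
\[
(d_T/P)^{a(T)-1}\ \lesssim\ \|\nu_{\emptyset T}\|\ \leq\sum_{T'\neq\emptyset\text{ minor}}\|\nu_{T'A}\|\ \lesssim\ (d_T/P)^{a(T)}.
\]
This contradicts $d_T/P\to0$. Hence $\cS=\{\emptyset,A\}$ and $h=h_{A,P}$.

\medskip\noindent\textbf{Step 6: identifying $A$.}
By \eqref{eq:A}, $P\asymp p_A$. Then \eqref{eq:lower} gives $\beta_A\gtrsim1$. By \eqref{eq:sink}, either $A=N$, or $A=N\setminus\{j\}$ with $a_j=1$. In the second case, \eqref{eq:lower} and \eqref{eq:A} give $c(N)\gtrsim P^{-a(A)}\asymp c(A)/P$. So $c_j$ is eventually strictly larger than every other minimum valuation, and $j=n$.\qed

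\subsection*{Proof of Lemma~\ref{lem:nosplit}}

By Lemma~\ref{lem:class}, $h=h_{M,P}$ with $a_n=1$, $P\asymp p_M$ and $\beta_M\gtrsim1$. Write $m=n-1$ and $R=R_M=\{y\in Q:y(M)\leq P\}$. We have $c_mP^{a(M)-1}\asymp1$. We also have $P\lesssim\theta$. This is immediate if $\theta=1$. If $a_m=1$, it follows from $c_{m-1}P^{a(M)-2}\gtrsim1$, which is the term $S=M\setminus\{m\}$ of $\beta_M\gtrsim1$.

We first bound $\int_Ry_m\,d\mu$. The measure $\partial_n(z_nf)$ has total mass zero on each line in direction $n$, so it contributes nothing. For $i\leq m$ we have $|\partial_i(z_if)|\leq Cc_i(\lambda_i+\omega)$ on $R$. The integral $\int_Ry_m\,d\lambda_i$ is at most $CP^{a(M)}$, and it is zero if $i=m$ and $a_m=1$. Therefore
\[
\int_Ry_m\,d\mu\ \geq\ -C\theta c_mP^{a(M)}-Cc_mP^{a(M)+1}\ \geq\ -C_0\,\theta P
\]
for some constant $C_0$.

Put $s=2C_0\theta P$. Apply \eqref{eq:foc} to $S=M$ with $\varphi=\max\{1-y_n/\tau,\ y_m/s\}$, and let $\tau\downarrow0$. Here $\varphi(0)=1$, and $\varphi$ converges boundedly to $y_m/s+(1-y_m/s)_+\mathbf 1\{y_n=0\}$. Hence
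\[
0\ \geq\ 1+\frac1s\int_Ry_m\,d\mu-c_n\int_{\{x\in\R_+^m:\,|x|\leq P\}}(1-x_m/s)_+\,f(x,0)\,dx
\ \geq\ \frac12-C\,c_n\,\theta\,P^{a(M)} .
\]
Since $P\asymp p_M$, this proves the lemma.\qed

\end{document}
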